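# Complexity Analysis of Goal-Directed Reinforcement Learning with Unreliable State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Koenig and Simmons proved that Q-learning reaches a goal state in O(en) steps in a deterministic, strongly connected state space with n states and e actions, provided that the agent always knows its state. We remove this proviso. Each reading of the state may be wrong with probability up to a known ε < 1/2, and an adversary may choose the wrong readings. The agent has no reset.

For ε ≤ 0.49, Q-learning combined with a learned map reaches a goal in O(eρ(d+ρ)) expected steps, where d < n is the depth of the state space and ρ = O(1 + log e / log(1/ε)). We also prove a lower bound for all randomized algorithms. If every state has b actions, with 2 ≤ b ≤ n, the two bounds give a worst-case complexity of Θ(en(1 + log n / log(1/ε))). Thus O(en) survives polynomially small error rates, and a constant error rate costs a factor of Θ(log n). At ε = 1/2 the task becomes exponential.

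## Introduction

Suppose that an agent has to find a goal location in a town of one-way streets for which it has no map. Its moves are reliable, but it sometimes misreads the name of an intersection. It gets one reading per visit, and nobody carries it back to the start. We study how many moves it needs to reach a goal, and how many it needs to learn shortest paths from all states.

With perfect readings the answer is known. [Koenig and Simmons, 1993] showed that zero-initialized Q-learning with action penalties needs O(en) steps, and that this is tight. The bound sharpens to O(ed) for depth d [Koenig and Simmons, 1996]. Results for probabilistic action outcomes, such as [Tarbouriech et al., 2021], still assume that the state is observed exactly. Without this assumption, an update can go to the wrong state, and one misguided action can undo a long journey.

Noisy readings have been studied in automata learning:

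- [Dean et al., 1995] learn an automaton with noisy outputs in polynomial time, given a distinguishing sequence. They localize the agent by repeating a sequence until the states cycle and then estimating the period.
- [Ron and Rubinfeld, 1997] also use such loops, and obtain bounds polynomial in the cover time.
- [Levine et al., 2025] use them to learn deterministic hidden dynamics from a single trajectory.

These papers also treat difficulties that we do not, such as shared outputs or exogenous processes. To our knowledge, their bounds are of higher degree than en or depend on the cover time, and no tight bound was known for our task. We take the cycling idea from this work, and the idea of homing from [Rivest and Schapire, 1993].

Our notation follows Koenig and Simmons. The state space S has n states, is strongly connected, and contains at least one goal. State s has the actions A(s) = {1, …, |A(s)|}, and e := Σₛ|A(s)|. Action a leads from s to succ(s,a). The depth d is the largest distance from one state to another. Logarithms are to base 2.

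The results are the following, where the first two assume ε ≤ 0.49.

- A goal can be reached in O(eρ(d+ρ)) expected steps without knowledge of n, e or d (Theorem 1). For ε = 0, and for ε ≤ 1/eᶜ with any constant c > 0, this is O(ed).
- For 4 log n ≤ d ≤ n, every algorithm needs Ω(ed(1 + log d / log(1/ε))) expected steps in the worst case (Theorem 2). This matches Theorem 1 when d is at least a fixed power of e.
- At ε = 1/2 no polynomial bound exists (Theorem 3).
- Given an upper bound on the size of the state space, the method finds optimal policies with high probability (Theorem 4). It also extends to stationary sensors that merely distinguish states statistically (Theorem 5).

Our algorithm stores a map and performs polynomial-time computation between actions. Unlike plain Q-learning, it is not a local rule.

## Sensing and Task Representation

After its t-th action the agent receives a reading. A correct reading is the name of the current state, which also tells the agent the number of actions there and whether it is a goal. A sensor has **error rate ε** if, conditional on everything that happened before, each reading is wrong with probability at most ε. Wrong readings are arbitrary.

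The task of reaching a goal ends when the agent first enters one. We call action 1 the **default action** and write f(s) := succ(s,1). A request for an unavailable action executes the default action.

For ε < 1/2, put

γ := 1/2 − ε,  I := log(1/(4ε(1−ε))),  ρ := 1 + log(e/γ)/I,

with ρ = 1 if ε = 0. Note that I ≥ 4γ². For ε ≤ 0.49 we have I = Θ(log(1/ε)), and so ρ = O(1 + log e / log(1/ε)).

The algorithm has one parameter, an odd integer r. A **progression** is a set of r times t, t+p, …, t+(r−1)p with p ≥ 1. Its **majority reading**, if it has one, is the name read at more than half of these times.

**Definition 1** *The readings are **sound** up to time T if, in every progression within {1, …, T}, more than half of the readings are correct.*

**Lemma 1** *The readings are sound up to T with probability at least 1 − T²·2^(−Ir/2).*

*Proof.* Let ε > 0, let W count the wrong readings of a fixed progression, and put x := (1−ε)/ε. Successive conditioning gives E[x^W] ≤ (2(1−ε))^r. By Markov's inequality, Pr(W ≥ r/2) ≤ (4ε(1−ε))^(r/2). There are at most T² progressions. ∎

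Soundness is the only property of the sensor that the algorithm uses. Since two majorities intersect, it implies that a majority reading is the true state at one or more times of its progression.

## Q-Learning with Dead Reckoning

### Maps and Runs

The agent keeps a **map** in which it records successors of actions. Let K be the set of states whose default action is recorded. The map is **valid** if all its entries are correct and every state occurring in it belongs to K. In that case f maps K into K. An agent that knows its state can follow recorded actions without using its sensor.

After an unrecorded action, the agent has to find out where it is. It does so with a **run**, a walk that consists of default actions. Position 0 of a run is the state in which it starts. The agent stores the readings of an initial part of each run, taken at consecutive times.

**Definition 2** *A position i of a run is **identified** if, for some x ∈ K, some r consecutive stored readings ending at a position i′ ≤ i agree with x, f(x), …, f^(r−1)(x) in more than half of the places. The agent takes the state at position i to be f^(r−1+i−i′)(x).*

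The definition refers to the current map. More positions of an old run can therefore become identified as K grows.

The procedure Home (Figure 1) executes a run until it is identified. Lines H2–H4 handle runs that go round a cycle first.

> H1. Start a run and store its readings. Execute the default action until the current position is identified, and return. If, before this happens, some name becomes the majority reading of two disjoint progressions within the run, go to H2 instead.
>
> H2. Let P be the number of actions executed in H1. Execute the default action rP more times.
>
> H3. For each p ≤ P, split the last rp readings into p progressions with difference p. Choose the largest p for which all of them have majority readings and these readings are distinct. Record these names, in order, as a cycle of f.
>
> H4. Shorten the run so that it ends at its first identified position. Move round the cycle to the state of that position, and return.

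*Figure 1: The procedure Home*

### The Algorithm

The main algorithm (Figure 2) uses the action-penalty representation, with U(s) := maxₐ Q(s,a). It keeps a **trail**, which is a walk that ends in the current state. The actions of lines 2, 3, 4 and 6 are appended to the trail. Home contributes only the run that it returns.

When the agent notices that the trail has closed a loop, it repeats the loop to learn it and then erases it.

> Initially the map is empty and all Q-values are zero. Execute the default action, call Home, and begin with an empty trail.
>
> 1. If every action of every state in K is recorded, stop.
> 2. Let s be the current state and a := argmax Q(s,·). If (s,a) is recorded, execute a, set Q(s,a) := −1 + U(succ(s,a)), and repeat line 2.
> 3. Execute the unrecorded action a (a **probe**) and call Home.
> 4. Extend the new run by up to r−1 default actions. Before the first action and after each one, test whether the current state is the state at an identified position of an earlier run on the trail. At the first such **match**, go to 5. If there is none, go to 1.
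> 5. The part of the trail after the matched position is a closed walk. Execute it r times, take the majority reading at each place, and record all its actions. Delete it, with its stored readings, from the trail.
> 6. Extend the run that now ends the trail by r−1 default actions. Go to 1.

*Figure 2: Q-learning with dead reckoning*

No readings are stored for the extensions in lines 4 and 6. A **round** is one pass from line 1 back to line 1. If wrong readings ever make an instruction undefined, the agent executes default actions from then on.

## Complexity of Reaching a Goal State

### An Upper Bound

Lemmas 2–4 concern a period in which the readings are sound. The **orbit** of a run that starts in x is {x, f(x), f²(x), …}. The **entry position** of the run is the least j with f^j(x) ∈ K, or infinity if there is none.

**Lemma 2** *Let the map be valid, and let a run have entry position j. Every identified position is at least j, and the agent computes its state correctly. If the stored readings reach position j+r−1, or end at an identified position, then all positions from j+r−1 on are identified.*

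*Proof.* In the window of Definition 2, some reading is correct and also agrees with the sequence from the map. At that place the true state lies in K, and from there on the run follows the map. This proves the first claim.

If the readings at positions j, …, j+r−1 are stored, they form such a window by soundness. Otherwise the readings end at an earlier identified position, and all later positions are identified. ∎

Call a state **fresh** for a run if it lies in the orbit and is outside K when the run starts.

**Lemma 3** *Let Home be called with a valid map, and let its run have u fresh states. It returns after O(r²(u+1)) steps, with a valid map and with the agent knowing its state. The returned run ends at a position between j and j+r−1, where j ≤ u is its entry position on return.*

*Proof.* If the orbit meets K, the entry position is u, and H1 ends by position u+r−1. Otherwise the orbit has u states and ends in a cycle. Then 2r consecutive visits to one state of the cycle end H1 by position 2ru. In both cases H1 takes at most 2r(u+1) steps, and H2–H4 take at most r+1 times as many.

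Suppose that H2 is reached. The common majority reading was the true state at two different times. The agent is therefore on a cycle of f, of some length p* ≤ P. Every majority reading in H3 is a state of this cycle, so no p > p* qualifies. The value p* does qualify, and its majority readings are correct. Thus H3 records the cycle correctly, and the agent knows its place on it.

The run now contains an identified position, by Lemma 2. The first one lies on the cycle, for the following reasons. If the cycle is new, it is the only part of the orbit in K. If it is old, the map has not changed, so the first identified position comes after P. Hence H4 can be carried out. Lemma 2 gives the stated range of the final position. ∎

By induction, the map stays valid and the agent knows its state whenever it is not probing or homing. To check line 5, note that the r visits to one place of a closed walk form a progression, so their majority reading is correct. Moreover, every state on the walk is already in K or is left by its default action, which is then recorded.

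Lines 4 and 6 ensure that each earlier run on the trail extends at least r−1 steps beyond an identified position. Its stored readings also end at an identified position. Lemma 2 therefore gives the central invariant:

(∗) *If y is the first state of an earlier run on the trail that belongs to the current set K, then f^(r−1)(y) occurs at an identified position of that run.*

A single run can have length close to n, even if d is small. The next lemma shows that this cannot happen often.

**Lemma 4** *Every action is probed at most twice. Apart from the initial call of Home, every state is fresh for at most two runs.*

*Proof.* Suppose that the current run R′ follows a probe of the same action as an earlier run R. Had R been deleted entirely, its probe would have been part of a closed walk, and so would be recorded. Thus R is still on the trail. The two runs have the same orbit, and hence the same first state y in K.

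Suppose instead that x is fresh for both R and R′. If Home has just put x into K, it is never fresh again. Otherwise R is still on the trail, since deleting it would have put its whole orbit into K. Both orbits pass through x ∉ K, so again they have the same first state y in K.

In both cases, Lemma 3 shows that line 4 tests the state f^(r−1)(y) unless it finds a match sooner. By (∗), it finds a match. The closed walk contains R′ and its probe. Line 5 therefore records the probed action and puts all fresh states of R′ into K. ∎

**Lemma 5** *There is a constant C with the following property. If the readings are sound up to time Cer(d+r), the algorithm stops by that time. It has then visited every state, and its map is complete and correct.*

*Proof.* The following counts apply to every initial part of the execution in which the readings are sound. By Lemma 4 there are at most 2e rounds, and the numbers u of fresh states sum to at most 3n.

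We count the steps of line 2 with the potential argument of [Koenig and Simmons, 1993]. The inequalities

−1 + U(succ(s,a)) ≤ Q(s,a) ≤ 0

hold initially and are preserved, and the Q-values never increase. During line 2 some action is unrecorded and still has value zero. Its state is within distance d of every state, so U ≥ −d and Q ≥ −d−1.

A step from s to s′ lowers one Q-value by Δ = 1 + U(s) − U(s′), and it lowers U(s′) by at most Δ. The U-value of the agent's current state thus rises by at least 1 − 2Δ. In one round, line 2 consequently takes at most d + 2ΣΔ steps. Over all rounds it takes at most 2ed + 2e(d+1) steps.

Lines 3, 4 and 6 append at most 1 + u + 3r actions per round. Hence O(e(d+r)) actions are ever appended to the trail. Line 5 executes each of them at most r more times, because it deletes what it repeats. By Lemma 3, all calls of Home together take O(r²(n+e)) steps. Since n ≤ e, the total is O(er(d+r)).

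On stopping, K is non-empty and closed under all actions. Strong connectivity gives K = S, and every recorded state has been visited. ∎

To avoid any knowledge of the size of the state space, we run the algorithm in phases of T = 1, 2, 4, … steps. Each phase starts afresh from the current state and uses the least odd r with T²·2^(−Ir/2) ≤ 1/4.

**Theorem 1** *In every deterministic, strongly connected state space, with any sensor of known error rate ε < 1/2, the phased algorithm reaches a goal state after O(eρ(d+ρ)) expected steps.*

*Proof.* Let B := eρ(d+ρ). Since d ≤ e and I ≥ 4γ², we have log B = O(log(e/γ)). A phase with T = xB and x ≥ 1 therefore has r = O(ρ(1 + log x)), and

Cer(d+r) = O(B(1 + log x)²).

This is at most T once x exceeds an absolute constant. From then on, Lemmas 1 and 5 show that each phase reaches a goal with conditional probability at least 3/4. The phase lengths double, so the expected total is O(B)·Σᵢ(2/4)^i = O(B). ∎

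### A Lower Bound

One might hope to remove the factor ρ by backtracking, as is possible in noisy binary search [Feige et al., 1994]. We show that this fails when the goal is hidden in a critical branching process.

The construction uses size-biased trees [Lyons et al., 1995]. Random trees also underlie the logarithmic lower bound of [Gu et al., 2025] for testing graph connectivity with noisy queries.

**Theorem 2** *Let n be sufficiently large, b ≥ 2, 4 log n ≤ d ≤ n, and 0 < ε ≤ 1/2. For every randomized algorithm, even one that knows these parameters, there are a state space and a sensor of error rate ε on which it needs*

Ω(bnd(1 + log d / log(1/ε)))

*expected steps. The state space has at most n states, b actions per state, and depth at most d. The sensor is stationary and memoryless.*

*Proof.* Put H := ⌊√d/10⌋ and λ := ⌊d/2⌋. Let w be the largest power of two not exceeding n/(40H). Then w ≥ H.

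*The state space.* Take w complete b-ary trees of height H, and name their nodes by position. Choose a root-to-leaf path v₀, …, v_H uniformly at random and call it the spine. Roots and spine nodes are open. Every other node is open independently with probability 1/b. Let F consist of the open nodes all of whose ancestors are open.

From the start state, a corridor leads to a complete binary tree whose leaves are the w roots. Surplus actions in this part are duplicates. The remaining states are the nodes of F and dummy states z₁, …, z_H. Their actions are as follows.

- In a node of level h < H, action a leads to the a-th child if that child is in F, and to z_(h+1) otherwise.
- For h < H, all actions of z_h lead to z_(h+1).
- All actions on level H, including those of z_H, lead to the start state.

The goal is v_H, and unreachable dummy states are dropped. Since log w + H + 1 ≤ λ, we can choose the corridor so that every tour from the start back to the start takes exactly λ steps. The depth is at most 2λ ≤ d.

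In a node of level h ≥ 1, the sensor reports z_h with probability ε, and we then call the visit *masked*. All other readings are correct. We use one independent coin for each node and tour.

Level h of F has at most w + h ≤ 2w nodes in expectation. With probability at least 3/4, therefore, |F| ≤ 16wH. The number of states is then at most λ + 17wH ≤ n.

*The games.* Suppose that the algorithm needs at most Z expected steps on every such state space with at most n states. Let it run for M := ⌈2Z/λ⌉ tours in a game where v_H is treated as an ordinary node. It visits v_H with probability at least 3/8. It therefore obtains a correct reading there with probability at least 3/16.

Let X_h be the event that some node in the subtree of v_h, including v_h itself, is read correctly. These events decrease with h, and each has probability at least 3/16.

For 1 ≤ h ≤ H, define *game h* with the same random choices, except that all visits to the subtree of v_h are masked. For the agent, this is the same as deleting that subtree from F. Call the remaining forest F_h. Write Pr_h and E_h for game h, and let N_h count its tours through v_h. We prove three estimates.

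First,

Pr_h(X_(h−1)) ≥ 3/32.  (1)

In the original game, let πᵢ be the probability that tour i reaches v_(h−1) and that no node of its subtree was read correctly in an earlier tour. Then Σπᵢ ≥ Pr(X_(h−1)) ≥ 3/16. With probability at least Σπᵢ/2, the first correct reading in this subtree occurs at v_(h−1) itself. In that case the two games agree up to this reading, which proves (1).

Second,

Σ_h E_h[N_h] ≤ M/(w(b−1)).  (2)

Let μ be the law of the forest when no spine is planted. Call v a *boundary node* of a forest if v is outside it and the parent of v is inside. Under μ, a given node of level h is a boundary node with probability (b−1)/b^h. Given v_h = v, the forest F_h has law μ conditioned on v being a boundary node. Also Pr(v_h = v) = 1/(wb^h). Hence, for every forest F′ and every boundary node v of F′ on level h,

Pr(F_h = F′ and v_h = v) = μ(F′)/(w(b−1)).

The law of the agent's actions in game h depends only on F_h. In a fixed forest, each tour passes through at most one boundary node. Summing over h, F′ and v gives (2).

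Third, for every integer θ ≥ 0,

Pr(X_(h−1) ∖ X_h) ≥ ε^(4θ)·Pr_h(X_(h−1) and N_h ≤ θ).  (3)

Fix v_h and all random choices except the shape of its subtree, the rest of the spine, and the coins of that subtree. This determines game h, including its N_h paths through v_h.

A fixed node j levels below v_h belongs to F with probability at most (j+1)b^(−j), as one sees by summing over the level at which its path leaves the spine. Each of the N_h paths thus meets at most Σⱼ(j+1)2^(−j) = 4 nodes of F in the subtree, in expectation. By Jensen's inequality, all these visits are masked with probability at least ε^(4N_h). If they are, the original game coincides with game h and X_h fails. This proves (3).

*Combining the estimates.* The events on the left of (3) are disjoint. By (1), (2) and Markov's inequality,

1 ≥ ε^(4θ)·(3H/32 − M/((θ+1)w(b−1))).

Choose θ := ⌊log H / (8 log(1/ε))⌋, so that ε^(4θ) ≥ 1/√H. Then

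M ≥ (θ+1)·w(b−1)·(3H/32 − √H) = Ω((θ+1)bn).

Finally, Z ≥ (M−1)λ/2 and θ+1 = Ω(1 + log d / log(1/ε)). ∎

Taking d = n in Theorem 2 and comparing with Theorem 1 gives the tight bound.

**Corollary 1** *Let 0 < ε ≤ 0.49 and 2 ≤ b ≤ n, and put e = bn. Over state spaces with at most n states and b actions per state, the worst-case expected complexity of reaching a goal is Θ(en(1 + log n / log(1/ε))).*

In this range, O(en) is attainable if and only if ε ≤ n^(−Ω(1)).

### Error Rate One Half

A standard combination-lock argument shows that Theorem 1 cannot be extended to ε = 1/2.

**Theorem 3** *For ε = 1/2, every algorithm needs Ω(2^(n/2)) expected steps on some state space with at most n states and two actions per state.*

*Proof.* Take a start state and m := ⌊(n−1)/2⌋ levels, each with a good and a bad state. From the start or a good state, one secret action leads to the next good state. Every other action leads to the next bad state. The last level leads back to the start, and its good state is the goal.

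On each level, the sensor reports one of the two names uniformly at random. The readings are then independent of the secret word, so M tours find a uniformly random word with probability at most M/2^m. ∎

## Determining Optimal Policies

For the second task, the agent does not stop at a goal but runs the algorithm of Figure 2 to its end.

**Theorem 4** *Given ε < 1/2, a bound ē ≥ e and δ ∈ (0,1), one can choose r = O(1 + log(ē/(γδ))/I) so that the following holds with probability at least 1−δ. The algorithm stops after O(er(d+r)) steps, knowing its current state and a shortest path from every state to a goal.*

*Proof.* Put T := Cēr(ē+r). Since I ≥ 4γ², a sufficiently large odd r of the stated order satisfies T²·2^(−Ir/2) ≤ δ. By Lemmas 1 and 5, the algorithm then stops with the complete map with probability at least 1−δ. Breadth-first search in the map yields the paths. ∎

From then on, the agent can behave optimally without consulting its sensor.

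## Extensions

For a stationary sensor, the readings need not be names at all. Suppose that each visit to s produces an independent sample from an unknown distribution O_s on a finite set. We regard O_s as a vector with the Euclidean norm.

**Theorem 5** *Let every state have b actions, and let ‖O_s − O_s′‖ ≥ σ for all s ≠ s′. Given b, σ ∈ (0,1], N ≥ n and δ ∈ (0,1/2), an agent can, with probability at least 1−δ, visit every state and learn the map up to renaming in O(eNσ⁻⁴ log(Nb/δ)) steps.*

*Proof.* Let r be a sufficiently large multiple of σ⁻⁴ log(Nb/δ). We use the inequality of [McDiarmid, 1989]: if each of m independent variables affects a function by at most c, the function deviates from its mean by x or more with probability at most 2exp(−2x²/(mc²)). We change the algorithm in three places.

*Naming.* In place of a majority reading, the agent forms the empirical distribution of r readings of one state. It reuses a name whose stored distribution is within σ/2, and otherwise creates a new name. The error of an empirical distribution has mean at most 1/√r. It is therefore below σ/4, except with probability exp(−Ω(rσ²)). If all errors are that small, the names correspond exactly to states.

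*Homing.* The agent executes N default actions, which puts it on a cycle of some length p* ≤ N. With L := Nr, it collects L+N further readings y₁, y₂, … under the default action. Let O₁, O₂, … be their distributions. For p ≤ N, let c(p) be the fraction of t ≤ L with y_t = y_(t+p). Then

E[c(p)] = (1/(2L)) Σ_(t≤L) (‖O_t‖² + ‖O_(t+p)‖² − ‖O_t − O_(t+p)‖²).

The first two terms contribute a quantity within 1/r of a number independent of p. The last term subtracts zero if p* divides p, and at least σ²/2 otherwise. Each c(p) is within σ²/16 of its mean, except with probability exp(−Ω(rσ⁴)). If all of them are, p* is the least p with c(p) ≥ max c − σ²/4.

The agent goes round the cycle r more times, names its states and records it. It then moves to the state of the cycle with the oldest name. By omitting whole laps, it keeps at most 2N actions of this run on the trail.

*Matching.* Line 4 only tests whether the new run ends in the same state as an earlier run on the trail. Line 6 is dropped.

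The map stays valid as before. Two probes of the same action lead to the same final state, so the argument of Lemma 4 again allows at most 2e rounds. Each round spends O(Nr) steps on homing and appends O(N) actions to the trail. Line 2 appends O(ed) actions overall. Each appended action is repeated at most r times, for a total of O(eNr) steps.

The agent makes O(N²b) estimates. Each uses readings from an action sequence fixed before they are taken, so these readings are conditionally independent. A union bound on the first faulty estimate completes the proof. ∎

## Conclusion

The bound of Koenig and Simmons does not require exact knowledge of the state. It holds unchanged for polynomially small error rates, and constant error rates below one half cost one logarithmic factor. Figure 3 summarizes the results.

| Error rate | Worst-case expected steps |
|---|---|
| ε = 0 [Koenig and Simmons, 1993] | O(en) |
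| 0 < ε ≤ n^(−c), for constant c > 0 | Θ(en) |
| constant ε with 0 < ε < 1/2 | Θ(en log n) |
| ε = 1/2 | Ω(2^(n/2)) |

*Figure 3: Complexity of reaching a goal with b actions per state, where 2 ≤ b ≤ n and e = bn*

Two gaps remain. When d is smaller than every power of e, the upper bound contains log e where the lower bound contains log d, and it also has the term eρ². We have also not determined the exact dependence on 1/2 − ε as ε approaches one half.

## References

Dean, T.; Angluin, D.; Basye, K.; Engelson, S.; Kaelbling, L.; Kokkevis, E.; and Maron, O. 1995. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning* 18.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23.

Gu, Y.; Li, X.; and Xu, Y. 2025. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In *Proceedings of COLT*.

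Koenig, S. and Simmons, R. G. 1993. Complexity analysis of real-time reinforcement learning. In *Proceedings of AAAI*.

Koenig, S. and Simmons, R. G. 1996. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22.

Levine, A.; Stone, P.; and Zhang, A. 2025. Learning a fast mixing exogenous block MDP using a single trajectory. In *Proceedings of ICLR*.

Lyons, R.; Pemantle, R.; and Peres, Y. 1995. Conceptual proofs of L log L criteria for mean behavior of branching processes. *Annals of Probability* 23.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Rivest, R. L. and Schapire, R. E. 1993. Inference of finite automata using homing sequences. *Information and Computation* 103.

Ron, D. and Rubinfeld, R. 1997. Exactly learning automata of small cover time. *Machine Learning* 27.

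Tarbouriech, J.; Zhou, R.; Du, S. S.; Pirotta, M.; Valko, M.; and Lazaric, A. 2021. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. In *Proceedings of NeurIPS*.
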